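\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\LARGE \bf
An elementary proof of the optimal convergence rate for tracking
a linearly varying optimal point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
In this paper, we give a short proof of a theorem of Wu, Petersen,
Ugrinovskii and Shames on online optimization with gradients in a sector
$[m,L]$. The theorem states that the best convergence rate of a two-step
gradient algorithm with a double integrator is $\sqrt{(L-m)/(L+m)}$, and
that an algorithm satisfying the circle criterion attains it. We obtain
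stability, global convergence and the sharp rate together, by completing
the square in one quadratic form in two ways. The proof relies on no
stability theorem and no linearization. It also yields an explicit error
bound at every iteration.
\end{abstract}

\section{INTRODUCTION}
In online optimization, the minimizer moves while the algorithm is
searching for it. Exact tracking becomes possible when the algorithm
contains a model of the motion, as shown by Bastianello, Carli and
Zampieri \cite{BCZ}. For motion at constant velocity, the model is a
double integrator. Accordingly, Wu, Petersen, Ugrinovskii and Shames
\cite{WPUS} approach the problem
\begin{equation*}
    x^*(t)=\arg\min_{x\in\mathbb{R}^n} f(x,t)
\end{equation*}
through the recursion
\begin{align}
\label{alg}
    x(t+1)&=2x(t)-x(t-1)-\alpha\nabla_x f(x(t),t)\nonumber\\
    &\quad+\gamma\nabla_x f(x(t-1),t-1),\qquad t\geq 1,
\end{align}
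with real parameters $\alpha,\gamma$ and arbitrary $x(0),x(1)$. Their
cost functions, which need not be convex, are the following.

\begin{definition}
\label{defclass}
For $L>m>0$, a function $f$ belongs to $\mathscr{F}_{m,L}$ if
$f(x,t)=\tilde f(x-x^*(t))$, where $x^*(t)=x^*(0)+at$ for some
$a\in\mathbb{R}^n$, and $\tilde f$ is twice differentiable with
\begin{equation}
\label{sector}
    \big(me-\nabla\tilde f(e)\big)^T\big(Le-\nabla\tilde f(e)\big)\leq 0
\end{equation}
for all $e\in\mathbb{R}^n$.
\end{definition}

The main theorem of \cite{WPUS} determines the best convergence rate of
(\ref{alg}) on this class and the parameters which attain it. We prove
the whole theorem from the definitions, after correcting a misprinted
factor of two in one parameter (Remark \ref{remtypo}). Our main step is
an explicit Lyapunov function which contracts at the optimal rate along
every trajectory of the nonlinear recursion. Global convergence and the
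convergence rate therefore do not need separate arguments.

Section \ref{sec2} reviews the earlier proofs and fixes the terminology.
Section \ref{sec3} contains the theorem and its proof. A nonconvex
example is worked out in Section \ref{sec4}, and Section \ref{sec5}
gives a summary.

\section{Background and Preliminary Results}\label{sec2}

\subsection{The Original Proof}
The proof in \cite{WPUS} has three stages. First, the Jury test and a
case analysis of line segments in a triangle are used to optimize the
roots of a family of characteristic polynomials. Second, a trigonometric
calculation and the discrete-time circle criterion \cite{HC} give global
convergence. Third, a linearization theorem \cite[Theorem 10.1.4]{OR} and
a reduction from matrix to scalar curvature \cite[Theorem 1]{UPS}
identify the rate of the nonlinear recursion with the largest modulus of
those roots.

\subsection{Later and Related Work}
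The closest later work is that of Van Scoy and Bianchin \cite{VB1} on
quadratic cost functions. They derive the lower bound, for internal
models of any degree, from Vieta's formulas. Lemma \ref{lemlower} below
is their argument, restricted to the product of the roots. They also
obtain matching parameters for models of degree at most three by root
locus. Their analysis does not cover nonquadratic costs, so combining it
with \cite{WPUS} shortens the first stage above and leaves the other two
in place. Higher order algorithms are studied in \cite{WPS} for quadratic
costs, and are synthesized from linear matrix inequalities in \cite{VB2}
for strongly convex costs.

Two further ideas used here are standard. Centering a sector to obtain a
norm bound is the loop transformation of absolute stability theory
\cite{Zames}. Certifying the rate of a gradient method by a quadratic
Lyapunov function and a sector inequality is the approach of
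\cite{LRP,HL}. Our contribution is the closed form certificate in Lemma
\ref{lemupper}. It replaces the circle criterion, the linearization
theorem, the matrix-to-scalar reduction, and the location of the roots
for curvatures between $m$ and $L$.

\subsection{Preliminary Results}
As in \cite{WPUS}, we write $\Sigma(\alpha,\gamma,m,L)$ for the recursion
(\ref{alg}) acting on $\mathscr{F}_{m,L}$. The dimension $n\geq1$ is
fixed and arbitrary. Put
\begin{equation*}
    e_t=x(t)-x^*(t),\qquad
    g_t=\nabla_x f(x(t),t)=\nabla\tilde f(e_t).
\end{equation*}
Since $x^*(t+1)=2x^*(t)-x^*(t-1)$, the recursion (\ref{alg}) is
equivalent to
\begin{equation}
\label{err}
    e_{t+1}=(2e_t-\alpha g_t)-(e_{t-1}-\gamma g_{t-1}).
\end{equation}
When $g_t=\lambda e_t$, this is a linear recursion with characteristic
polynomial
\begin{equation}
\label{chi}
    \chi_\lambda(z)=z^2-(2-\lambda\alpha)z+1-\lambda\gamma.
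\end{equation}

\begin{definition}
\label{defconv}
We call $\Sigma(\alpha,\gamma,m,L)$ \emph{globally asymptotically
convergent} if, for each $f\in\mathscr{F}_{m,L}$, the zero solution of
(\ref{err}) is Lyapunov stable and every solution tends to zero. For any
$\alpha,\gamma$, the \emph{R-convergence rate} is
\begin{equation*}
    r(\alpha,\gamma,m,L)=\sup_{f\in\mathscr{F}_{m,L},\,e_0,\,e_1}\;
    \limsup_{t\to\infty}\|e_t\|^{1/t}.
\end{equation*}
\end{definition}
The upper limit, written as a limit in \cite{WPUS}, is that of the
original definition \cite[p.~288]{OR} cited there.

The linear part of (\ref{err}) has the transfer function
$G_0(z)=(\alpha z-\gamma)/(z-1)^2$, so that
$1+\lambda G_0(z)=\chi_\lambda(z)/(z-1)^2$.

\begin{definition}
\label{defcircle}
Following \cite{WPUS}, we say that convergence holds \emph{via the circle
criterion} if $1+mG_0$ has no zeros in $|z|\geq1$ and
\begin{equation*}
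    H_0(z)=\frac{1+LG_0(z)}{1+mG_0(z)}=\frac{\chi_L(z)}{\chi_m(z)}
\end{equation*}
is strictly positive real. The latter means that, for some
$\tau\in(0,1)$, the function $H_0$ is analytic with $\re H_0\geq 0$ in
$|z|>\tau$.
\end{definition}

\section{Main Result}\label{sec3}
The following is \cite[Theorem 1]{WPUS}, with the lower bound stated for
all parameter values and with the additional estimate (\ref{bound}).

\begin{theorem}
\label{main}
Let $L>m>0$ and $\kappa=L/m$, and set
\begin{equation*}
    \rho^*=\sqrt{\frac{\kappa-1}{\kappa+1}},\qquad
    \alpha^*=\frac{2}{L},\qquad \gamma^*=\frac{2}{L+m}.
\end{equation*}
Then $\Sigma(\alpha^*,\gamma^*,m,L)$ is globally asymptotically
convergent via the circle criterion, and
$r(\alpha^*,\gamma^*,m,L)=\rho^*$. All of its trajectories satisfy
\begin{equation}
\label{bound}
    \|e_t\|\leq\kappa\,(\rho^*)^{t-1}\big(\|e_0\|+\|e_1\|\big),
    \qquad t\geq1.
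\end{equation}
Moreover, $r(\alpha,\gamma,m,L)\geq\rho^*$ for all
$\alpha,\gamma\in\mathbb{R}$.
\end{theorem}

\begin{remark}
\label{remtypo}
The arXiv text of \cite{WPUS} prints $\gamma^*=1/(L+m)$. This is a
misprint: the formula $\gamma=(1-\rho^2)/m$ derived in its proof gives
$2/(L+m)$ at $\rho=\rho^*$. With the printed value, (\ref{product}) below
at $\lambda=m$ would give $r^2\geq L/(L+m)>(\rho^*)^2$.
\end{remark}

The proof consists of three independent lemmas. We use the constants
\begin{equation*}
    q=(\rho^*)^2=\frac{L-m}{L+m},\qquad c=\frac{L-m}{L}.
\end{equation*}
Both lie in $(0,1)$. Since $c^2/q=1-m^2/L^2$, we have
\begin{equation}
\label{gap}
    q-c^2=q/\kappa^2>0.
\end{equation}

\begin{lemma}
\label{lemupper}
Every trajectory of $\Sigma(\alpha^*,\gamma^*,m,L)$ satisfies
(\ref{bound}).
\end{lemma}
\begin{proof}
Let $w_t=\big((L+m)e_t-2g_t\big)/(L-m)$, so that
\begin{equation*}
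    w_t-e_t=\frac{2(me_t-g_t)}{L-m},\quad
    w_t+e_t=\frac{2(Le_t-g_t)}{L-m}.
\end{equation*}
Taking the inner product and using (\ref{sector}) gives
$\|w_t\|\leq\|e_t\|$. Also, $2e_t-\alpha^*g_t=c(w_t+e_t)$ and
$e_t-\gamma^*g_t=qw_t$. Hence (\ref{err}) reads
\begin{equation}
\label{key}
    e_{t+1}-cw_t=ce_t-qw_{t-1}.
\end{equation}
For $t\geq1$, define
\begin{equation}
\label{V}
    V_t=\|e_t\|^2-2c\,e_t^Tw_{t-1}+q\|w_{t-1}\|^2.
\end{equation}
Completing the square, once in $e$ and once in $w$, gives
\begin{align}
    V_{t+1}&=\|e_{t+1}-cw_t\|^2+(q-c^2)\|w_t\|^2,\label{sq1}\\
    qV_t&=\|ce_t-qw_{t-1}\|^2+(q-c^2)\|e_t\|^2.\label{sq2}
\end{align}
The first terms on the right are equal by (\ref{key}). Since
$\|w_t\|\leq\|e_t\|$ and $q>c^2$, it follows that $V_{t+1}\leq qV_t$.
Using (\ref{sq2}) and (\ref{gap}), we conclude that
\begin{equation*}
    \|e_t\|^2\leq\kappa^2V_t\leq\kappa^2q^{t-1}V_1.
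\end{equation*}
Finally, $V_1\leq(\|e_1\|+\|e_0\|)^2$ by (\ref{V}), because
$c,q\in(0,1)$ and $\|w_0\|\leq\|e_0\|$.
\end{proof}

For the lower bound, two quadratic cost functions suffice, as in
\cite[Theorem 1]{VB1}.

\begin{lemma}
\label{lemlower}
For all $\alpha,\gamma\in\mathbb{R}$, the rate $r=r(\alpha,\gamma,m,L)$
satisfies $r^2\geq q$.
\end{lemma}
\begin{proof}
For $\lambda\in\{m,L\}$, the function $\tilde f(e)=\lambda\|e\|^2/2$
satisfies (\ref{sector}) and gives $g_t=\lambda e_t$. Let $z$ be a root
of $\chi_\lambda$ and let $v$ be a unit vector. Both $\re(z^t)v$ and
$\im(z^t)v$ solve (\ref{err}), and one of them has norm at least
$|z|^t/2$ for infinitely many $t$. Thus $r\geq|z|$. Multiplying over the
two roots gives
\begin{equation}
\label{product}
    r^2\geq|1-\lambda\gamma|,\qquad\lambda\in\{m,L\}.
\end{equation}
Therefore $(L+m)r^2\geq L(1-m\gamma)+m(L\gamma-1)=L-m$.
\end{proof}

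The last lemma plays no role in convergence or optimality. It verifies
the conditions of Definition \ref{defcircle}, which are part of the
statement of the theorem.

\begin{lemma}
\label{lemspr}
If $(\alpha,\gamma)=(\alpha^*,\gamma^*)$ and $|z|>\rho^*$, then
$\chi_m(z)\neq0$ and $\re H_0(z)>0$.
\end{lemma}
\begin{proof}
By (\ref{chi}), $\chi_L(z)=z^2-q$ and $\chi_m(z)=z^2-2cz+q$. Since
$\re(z^2-\bar z^2)=0$,
\begin{align*}
    \re\big(\chi_L(z)\overline{\chi_m(z)}\big)
    &=|z|^4-q^2-2c(|z|^2-q)\re z\\
    &=(|z|^2-q)\big(|z-c|^2+q-c^2\big).
\end{align*}
This is positive by (\ref{gap}). Hence $\chi_m(z)\neq0$, and division by
$|\chi_m(z)|^2$ gives $\re H_0(z)>0$.
\end{proof}

\textit{Proof of Theorem \ref{main}}:
Lemma \ref{lemupper} gives (\ref{bound}). As $\rho^*<1$, this estimate
implies Lyapunov stability, convergence of every trajectory, and
$r(\alpha^*,\gamma^*,m,L)\leq\rho^*$. Lemma \ref{lemlower} gives
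$r(\alpha,\gamma,m,L)\geq\rho^*$ for all parameters, so equality holds at
$(\alpha^*,\gamma^*)$. Lemma \ref{lemspr} gives both conditions of
Definition \ref{defcircle}, with $\tau=\rho^*$. $\hfill\blacksquare$

\begin{remark}
The equality case of Lemma \ref{lemlower} shows where the parameters come
from, and that they are unique. If $r^2=q$, its last line forces
$1-m\gamma=L\gamma-1=q$, so $\gamma=\gamma^*$. The roots of $\chi_L$ then
have product $-q<0$ and modulus at most $\sqrt q$, so they are
$\pm\sqrt q$. Their sum $2-L\alpha$ vanishes, and $\alpha=\alpha^*$.
\end{remark}

\begin{remark}
\label{remgeneral}
Lemma \ref{lemupper} uses only (\ref{err}) and the inequality
$(me_t-g_t)^T(Le_t-g_t)\leq0$. Thus (\ref{bound}) remains valid if
$\tilde f$ is only once differentiable, and if it changes arbitrarily
with $t$ subject to (\ref{sector}).
\end{remark}

\section{Illustrative Example}\label{sec4}
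Take $n=1$, $m=1$, $L=3$ and
\begin{equation*}
    \tilde f(e)=e^2+\sin e-e\cos e.
\end{equation*}
The derivative $\tilde f'(e)=(2+\sin e)e$ satisfies (\ref{sector}). The
function is nonconvex, since $\tilde f''(\pi)=2-\pi<0$. Here
$\alpha^*=c=2/3$, $\gamma^*=q=1/2$ and $w_t=-e_t\sin e_t$. Subtracting
(\ref{sq2}) from (\ref{sq1}) gives the exact relation
\begin{equation*}
    V_{t+1}=\tfrac12V_t-\tfrac1{18}\,e_t^2\cos^2e_t.
\end{equation*}
So $V_t$ is at least halved at each step, including steps taken where the
cost is concave. Whatever the velocity of the optimal point, the tracking
error obeys $|e_t|\leq3\cdot2^{-(t-1)/2}(|e_0|+|e_1|)$.

\section{CONCLUSIONS}\label{sec5}
We have given a self-contained proof of the main theorem of \cite{WPUS}.
Once the sector is centered, the optimal algorithm takes the form
(\ref{key}), whose two sides appear in the two square completions of
(\ref{V}). This yields global convergence at the optimal rate with an
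explicit constant. The matching lower bound follows from a product of
roots, and the conditions of the circle criterion from one factorization.

\end{document}
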